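# A Least-Squares Proof of the Necessary Optimality Conditions for Interval Optimization Problems with Functional and Abstract Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the multiplier rule of Villanueva and de Oliveira for local weak LU-solutions of interval optimization problems in $\mathbb{R}^n$ with inequality, equality and abstract constraints. We give a short, self-contained proof in which the multipliers are a limit of normalized least-squares residuals. It uses no separation theorem, implicit function theorem or nonsmooth calculus. As in the original result, the constraint functions are continuously differentiable, the abstract set is closed and convex, and the positive linear independence constraint qualification is assumed. The objective function needs to be gH-differentiable only at the solution, and the abstract set may have empty interior.

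## 1 Introduction

Interval-valued objective functions model costs that are known only up to a lower and an upper bound. Conditions of Karush–Kuhn–Tucker (KKT) type for such problems have been obtained in several ways. Villanueva and de Oliveira [10] related them to bi-objective problems, and Van Luu and Mai [9] treated nonsmooth problems by means of convexificators. Stefanini and Arana-Jiménez [8] introduced the generalized Hukuhara (gH) differentiability used here and applied it to problems with inequality constraints; see also Villanueva et al. [12].

Villanueva and de Oliveira [11, Theorems 3.6 and 3.7] proved a KKT rule, in terms of the gH-gradient, that allows inequality, equality and abstract constraints together. Their proof adapts the Dubovitskii–Milyutin formalism. It characterizes the cones of LU-directions of decrease, of feasible directions and of tangent directions, the last through Lyusternik's theorem. It then separates these cones, computes their duals and treats the degenerate cases.

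For real-valued objective functions, more elementary proofs are known. Birbil et al. [2] avoid the implicit function theorem and use a generalization of Farkas' lemma. The simplest route we know of is the penalty argument of McShane [7]; see Bertsekas [1] for abstract constraints and Haeser and dos Santos [6] for a recent account. There, a growing penalty and a proximal term are added to the objective function, and the sum is minimized over a ball. One compactness argument shows that the minimizers converge to the solution, so that the ball can be ignored, and a second one produces the multipliers. This argument differentiates the objective function at points near the solution. The interval problem would require a further reduction, since the endpoints of a gH-differentiable function need not be differentiable.

The goal of this note is to prove the rule of [11] directly and with fewer steps. Optimality implies that certain rescaled systems of equations and inequalities have no solution in a fixed compact convex set. We solve these systems in the least-squares sense and take a limit of the normalized residuals. There is no penalized objective function and no proximal term. Moreover, the least-squares solutions cancel from the limit, so we never have to show that they converge or that they avoid the boundary. The only tools are first-order calculus, the existence of a minimum on a compact set, and one convergent subsequence of unit vectors.

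The ingredients have clear precedents. Least-squares proofs of linear theorems of the alternative are given by Dax [5] and Contesse et al. [4], and Lemma 3.1 below applies their idea to a nonlinear system. Squared violations and normalized multipliers occur in the penalty argument [7]. Treating a slightly lowered objective value as one more constraint is a device used by Clarke [3], together with Ekeland's principle. Our contribution is to combine these ideas with a rescaling that makes both the proximal term and the variational principle unnecessary. We are not aware of an earlier proof along these lines.

Section 2 fixes the notation and states the problem. Section 3 contains the multiplier rule and its proof. Examples are given in Sect. 4, and Sect. 5 concludes.

## 2 Preliminaries

We use the same concepts as [11].

### 2.1 Basic Definitions and Properties

Let $\mathcal{K}_C$ be the set of nonempty compact intervals $A=[\underline a,\overline a]$ of $\mathbb{R}$, and write $[s\vee t]=[\min\{s,t\},\max\{s,t\}]$. Scalar multiples and gH-differences are given by
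$$t\cdot A=[t\underline a\vee t\overline a],\qquad A\ominus_{gH}B=[(\underline a-\underline b)\vee(\overline a-\overline b)].$$
We write $A<_{LU}B$ when $\underline a<\underline b$ and $\overline a<\overline b$. Limits of intervals are taken in the Pompeiu–Hausdorff metric, that is, endpoint by endpoint.

A function $F=[\underline f,\overline f]:\mathbb{R}^n\to\mathcal{K}_C$ has center $f^C=(\overline f+\underline f)/2$ and radius $f^R=(\overline f-\underline f)/2$. For a fixed point $x^*$ and a real function $f$, put $\Delta f(s)=f(x^*+s)-f(x^*)$.

**Definition 2.1** (Stefanini and Arana-Jiménez [8]) The function $F$ is *gH-differentiable* at $x^*$ if there are $w^C,w^R\in\mathbb{R}^n$ such that, as $s\to0$,
$$\Delta f^C(s)=\langle w^C,s\rangle+o(\|s\|),\qquad |\Delta f^R(s)|=\big|\langle w^R,s\rangle+o(\|s\|)\big|.$$
The *gH-gradient* $\nabla_{gH}F(x^*)$ is the $n$-tuple of intervals
$$\frac{\partial_{gH}F}{\partial x_j}(x^*)=\lim_{t\to0}\frac1t\cdot\big(F(x^*+te_j)\ominus_{gH}F(x^*)\big),\qquad j=1,\dots,n.$$

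We identify an $n$-tuple of intervals with their Cartesian product in $\mathbb{R}^n$. The symbol $\oplus$ then denotes the usual addition of sets and vectors.

Suppose that $F$ is gH-differentiable at $x^*$, and set
$$a=w^C-w^R,\qquad b=w^C+w^R.$$
We need two consequences of the definition. First, the endpoint increments are $\Delta f^C\mp\Delta f^R$. The larger one is $\Delta f^C(s)+|\Delta f^R(s)|=\langle w^C,s\rangle+|\langle w^R,s\rangle|+o(\|s\|)$. Thus
$$\max\{\Delta\underline f(s),\Delta\overline f(s)\}=\max\{\langle a,s\rangle,\langle b,s\rangle\}+\rho(s),\qquad \rho(s)=o(\|s\|).\tag{1}$$
Second, the quotient defining the $j$-th partial gH-derivative has center $\Delta f^C(te_j)/t\to w^C_j$ and radius $|\Delta f^R(te_j)|/|t|\to|w^R_j|$. Its limit is therefore $[a_j\vee b_j]$, as is known from [8]. Hence
$$\theta a+(1-\theta)b\in\nabla_{gH}F(x^*)\quad\forall\theta\in[0,1].\tag{2}$$

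### 2.2 The Interval Optimization Problem

Given $F:\mathbb{R}^n\to\mathcal{K}_C$, real functions $g_i,h_j$ on $\mathbb{R}^n$ and a set $S\subseteq\mathbb{R}^n$, the problem is
$$\begin{aligned}
&\text{minimize } &&F(x)=[\underline f(x),\overline f(x)]\\
&\text{subject to } &&g_i(x)\le0,\ i\in I,\qquad h_j(x)=0,\ j\in J,\qquad x\in S.
\end{aligned}\tag{IOP}$$
The index sets $I$ and $J$ are finite and may be empty. We write $\mathcal{F}$ for the feasible set and $I(x^*)=\{i\in I: g_i(x^*)=0\}$ for the set of active indices.

**Definition 2.2** A point $x^*\in\mathcal{F}$ is a *local weak LU-solution* of (IOP) if it has a neighborhood that contains no $x\in\mathcal{F}$ with $F(x)<_{LU}F(x^*)$.

## 3 Necessary Optimality Conditions

Our hypotheses at a point $x^*\in\mathcal{F}$ are the following.

- **(H1)** $F$ is gH-differentiable at $x^*$.
- **(H2)** All $g_i$ and $h_j$ are of class $C^1$ near $x^*$.
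- **(H3)** $S$ is closed and convex.

They follow from assumptions (A1)–(A4) of [11], which also require that $F$ be Lipschitz continuous and continuously gH-differentiable near $x^*$, and that $\operatorname{int}(S)\ne\emptyset$.

### Least-Squares Residuals of Inconsistent Systems

If a system is inconsistent on a compact convex set, then so is its linearization at a least-squares solution, and the residual certifies this.

**Lemma 3.1** *Let $K\subset\mathbb{R}^n$ be nonempty, compact and convex, and let $c_1,\dots,c_m$ be differentiable real functions on an open set containing $K$. Suppose that the system*
$$c_l(d)\le0\quad(1\le l\le m_0),\qquad c_l(d)=0\quad(m_0<l\le m)$$
*has no solution $d\in K$. Then there are $z\in K$ and a unit vector $u\in\mathbb{R}^m$, with $u_l\ge0$ for $l\le m_0$, such that*
$$\sum_{l=1}^m u_l\big[c_l(z)+\langle\nabla c_l(z),d-z\rangle\big]>0\quad\forall d\in K.\tag{3}$$

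*Proof* Define the residual $R=(R_1,\dots,R_m)$ by $R_l=\max\{c_l,0\}$ for $l\le m_0$ and $R_l=c_l$ for $l>m_0$. Since $t\mapsto\max\{t,0\}^2$ has derivative $2\max\{t,0\}$, the function $\frac12\|R\|^2$ is differentiable, with gradient $\sum_l R_l\nabla c_l$. Let $z$ minimize it over $K$, and put $v=R(z)$. By hypothesis, $v\ne0$. For every $d\in K$,
$$\sum_l v_l\,c_l(z)=\|v\|^2>0\qquad\text{and}\qquad\sum_l v_l\langle\nabla c_l(z),d-z\rangle\ge0,$$
the latter because $z$ is a minimizer on the segment from $z$ to $d$. Add the two relations and take $u=v/\|v\|$. $\square$

### The Multiplier Rule

The normal cone to $S$ at $x^*$ is $N_S(x^*)=\{v\in\mathbb{R}^n:\langle v,x-x^*\rangle\le0\ \forall x\in S\}$.

**Definition 3.1** (See [11]) The *positive linear independence constraint qualification* (PLICQ) holds at $x^*\in\mathcal{F}$ if the relation
$$\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)+\sum_{j\in J}\lambda_j\nabla h_j(x^*)\in-N_S(x^*),\qquad\mu_i\ge0,\ \lambda_j\in\mathbb{R},$$
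forces all $\mu_i$ and $\lambda_j$ to vanish.

**Theorem 3.1** (Necessary optimality conditions for (IOP)) *Suppose that (H1)–(H3) and (PLICQ) hold at a local weak LU-solution $x^*$ of (IOP). Then there are $\theta\in[0,1]$, $\mu_i\ge0$ for $i\in I(x^*)$, and $\lambda_j\in\mathbb{R}$ for $j\in J$, such that the vector*
$$y=\theta a+(1-\theta)b+\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)+\sum_{j\in J}\lambda_j\nabla h_j(x^*)\tag{4}$$
*satisfies*
$$y\in\nabla_{gH}F(x^*)\oplus\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)\oplus\sum_{j\in J}\lambda_j\nabla h_j(x^*)\quad\text{and}\quad\langle y,x-x^*\rangle\ge0\ \ \forall x\in S.\tag{5}$$

*Proof* Translate so that $x^*=0$. The set $K=\{d\in S:\|d\|\le1\}$ is compact and convex, and it contains $0$.

*Step 1: an inconsistent system.* Fix an open ball $U$ centered at $0$ in which the constraint functions are $C^1$, the inactive constraints hold, and no feasible $x$ satisfies $F(x)<_{LU}F(0)$. For each integer $k\ge1$, use (1) to choose $r_k\in(0,1/k)$ such that $\|x\|\le r_k$ implies $x\in U$ and $\rho(x)<r_k/k$. Then the system
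$$\langle a,d\rangle+\frac1k\le0,\quad\ \langle b,d\rangle+\frac1k\le0,\quad\ \frac{g_i(r_kd)}{r_k}\le0\ \ (i\in I(0)),\quad\ \frac{h_j(r_kd)}{r_k}=0\ \ (j\in J)\tag{6}$$
has no solution $d\in K$. Indeed, if $d$ were a solution, then $x=r_kd$ would lie in $S$ by convexity, and so would be a feasible point of $U$. By (1), both $\Delta\underline f(x)$ and $\Delta\overline f(x)$ would be at most $-r_k/k+\rho(x)<0$, contrary to the choice of $U$.

*Step 2: the limit.* Lemma 3.1, applied to (6), gives a point $z^k\in K$ and a unit vector $u^k$. Along a subsequence, $u^k$ converges to a unit vector $(\alpha,\beta,\mu,\lambda)$ with $\alpha,\beta,\mu_i\ge0$.

Fix $d\in K$. The first two brackets in (3) are $\langle a,d\rangle+1/k$ and $\langle b,d\rangle+1/k$. Every other bracket comes from a $C^1$ function $\varphi=g_i$ or $\varphi=h_j$ with $\varphi(0)=0$. Since $\|z^k\|\le1$ and $r_k\to0$, that bracket is
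$$\begin{aligned}
\frac{\varphi(r_kz^k)}{r_k}+\langle\nabla\varphi(r_kz^k),d-z^k\rangle
&=\langle\nabla\varphi(0),z^k\rangle+\langle\nabla\varphi(0),d-z^k\rangle+o(1)\\
&=\langle\nabla\varphi(0),d\rangle+o(1).
\end{aligned}$$
In the limit, (3) therefore gives $\langle y,d\rangle\ge0$ for all $d\in K$, where
$$y=\alpha a+\beta b+\sum_{i\in I(0)}\mu_i\nabla g_i(0)+\sum_{j\in J}\lambda_j\nabla h_j(0).$$
Since $x/\max\{1,\|x\|\}\in K$ whenever $x\in S$, we have $\langle y,x\rangle\ge0$ for all $x\in S$. That is, $y\in-N_S(0)$.

*Step 3: normalization.* If $\alpha=\beta=0$, then (PLICQ) gives $\mu=0$ and $\lambda=0$, which is impossible because $(\alpha,\beta,\mu,\lambda)$ is a unit vector. So we may divide $y$, $\mu$ and $\lambda$ by $\alpha+\beta>0$. This gives (4) with $\theta=\alpha/(\alpha+\beta)$ and preserves the inequality in (5). The inclusion in (5) follows from (2). $\square$

Condition (5) is exactly the conclusion of [11, Theorem 3.6]. Since $-y\in N_S(x^*)$, we also obtain the form given in [11, Theorem 3.7].

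**Corollary 3.1** *Under the hypotheses of Theorem 3.1, the same multipliers satisfy*
$$0\in\nabla_{gH}F(x^*)\oplus\sum_{i\in I(x^*)}\mu_i\nabla g_i(x^*)\oplus\sum_{j\in J}\lambda_j\nabla h_j(x^*)\oplus N_S(x^*).$$

The choice $S=\mathbb{R}^n$ gives [11, Theorem 3.8]. The choice $I=J=\emptyset$, for which (PLICQ) holds vacuously, gives [11, Theorems 3.9 and 3.10].

## 4 Examples

Formula (4) selects a point on the segment from $a$ to $b$, which is a diagonal of the box $\nabla_{gH}F(x^*)$. This can be more informative than (5) alone. Consider
$$F(x_1,x_2)=\big[x_1-x_2-|x_1+x_2|,\ x_1-x_2+|x_1+x_2|\big],\qquad x^*=(0,0).$$
Neither endpoint is differentiable at $x^*$, but (H1) holds with $w^C=(1,-1)$ and $w^R=(1,1)$. Thus $a=(0,-2)$, $b=(2,0)$ and $\nabla_{gH}F(x^*)=[0,2]\times[-2,0]$. In the absence of constraints, $y$ must be $0$. The box contains $0$, whereas the segment does not, so Theorem 3.1 shows that $x^*$ is not a local weak LU-solution. Indeed, $F(-t,t)=[-2t,-2t]<_{LU}F(x^*)$ for $t>0$.

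Now impose the abstract constraint $S=\{x:x_1=x_2\}$, which has empty interior. Since $\overline f\ge0$ on $S$, the origin becomes a weak LU-solution, and (4)–(5) hold with $\theta=1/2$ and $y=(1,-1)$.

Sets with empty interior also arise in discrete-time control when the initial state is fixed. For instance, the reservoir example in [11, Sect. 4] has $S=\{5\}\times[3,4]\times\mathbb{R}\times[0,5]\times[0,3]$. This set has no interior points, but it satisfies (H3).

## 5 Conclusion

We derived the multiplier rule of [11] from a least-squares inequality and one passage to the limit. The interval structure enters only through (1) and (2), and the two objective inequalities are handled in the same way as the constraints. Under (H2), (H3) and (PLICQ), gH-differentiability at the solution is enough.

The proof uses the finite dimension of the space through the compactness of $K$. We make no claim about the extensions to Banach spaces and continuous-time problems suggested in [11].
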